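\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{bigthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\s}{\sigma}
\newcommand{\sm}{\setminus}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cham}{\operatorname{cham}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Hess}{\operatorname{Hess}}

\title[Geodesic Hyperplane Codes]{Geodesic Hyperplane Codes and Shellability of the Polar Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Itskov, Kunin and Rosen proved that the polar complex of a stable hyperplane code is shellable, and asked about the converse. We prove that the converse holds once the stimulus space is allowed to be curved. A nonempty code has a shellable polar complex if and only if it is cut out of a relatively compact sublevel set of a strictly convex function on a Riemannian manifold by transverse, totally geodesic hypersurfaces with connected intersections. The metric can always be taken conformally flat, but Hadamard manifolds do not suffice. We also prove that shellability of the polar complex is NP-complete, already for codes of sphere link dimension three that have no bitflip, sphere link or chamber obstructions. Three is the least dimension in which such a code can fail to be shellable.
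\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A combinatorial code is a family $\C\subseteq 2^{[n]}$ whose members, the codewords, list the groups of neurons that can fire together. If the neurons form a single feedforward layer and the inputs range over a convex set, then the code records which regions of a hyperplane arrangement meet that set \cite{GI}. Itskov, Kunin and Rosen \cite{IKR} attached to every code a simplicial complex, its \emph{polar complex}, and proved by a sweeping argument that this complex is shellable whenever the arrangement is stable. They deduced nearly all of their other necessary conditions from shellability, and asked whether it is also sufficient. This leads to the question studied here: which geometric property of a network does shellability detect, and can that property be tested efficiently?

The same codes were studied by Lawrence \cite{Law} as examples of \emph{lopsided}, or \emph{ample}, sets. He obtained ample sets with no Euclidean realization from non-stretchable pseudoline arrangements; see \cite{KLR} for the role of such arrangements in neural codes. Chalopin, Chepoi, Moran and Warmuth \cite{CCMW} identified shellings of polar complexes with corner peelings of ample sets, and used an example of Hall \cite{Hall} to show that these need not exist. Shellability is NP-complete for general complexes \cite{GPPTW} and even for balls \cite{PT}, but those reductions do not produce polar complexes.

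We show that shellability characterizes hyperplane codes exactly when convexity and flatness of the decision boundaries are measured in an arbitrary Riemannian metric, provided the boundaries are transverse and have connected intersections. Section~\ref{S:back} defines these \emph{geodesic hyperplane codes}. In Section~\ref{S:obs} we show that the weak and strong bitflip obstructions of \cite{IKR} exclude the same codes, which settles another problem from that paper. We also give a code on seven neurons whose polar complex is shellable but which has no realization in a Hadamard manifold. Section~\ref{S:main} states the characterization and the NP-completeness theorem. They are discussed in Section~\ref{S:disc} and proved in Section~\ref{S:proofs}.

\section{Background}\label{S:back}

\subsection{Stable hyperplane codes and the polar complex}

Let $x_1,\dots,x_n$ be real functions on a space containing a set $X$. Put $H_i=\{x_i=0\}$ and $H_Y=\bigcap_{i\in Y}H_i$, where $H_\varnothing$ is the whole space. The \emph{code} of the arrangement $(\cH,X)$ consists of the sets $\{i\mid x_i(p)>0\}$ for $p\in X$. It is a \emph{stable hyperplane code} if $X\subseteq\R^d$ is open and convex, the $x_i$ are affine, and $H_Y$ has codimension $|Y|$ whenever it meets $X$.

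The \emph{polar complex} $\Gamma(\C)$ has vertices $i$ and $\bar i$ for $i\in[n]$, and one facet $\s\sqcup\overline{[n]\sm\s}$ for each $\s\in\C$. An ordering of the codewords is a \emph{shelling order} if each facet after the first meets the union of the earlier ones in a pure complex of codimension one. We write $\Delta(\C)$ for the complex of all subsets of codewords.

We use three operations on codes. A \emph{bitflip} replaces every codeword by its symmetric difference with a fixed set. A \emph{restriction} fixes the states of some neurons, keeps the codewords that have those states, and deletes those neurons. The \emph{projection} to $Y$ is $\C|_Y=\{\s\cap Y\mid\s\in\C\}$. The links in $\Gamma(\C)$ are the polar complexes of the nonempty restrictions of $\C$.

We abbreviate $\s\cup\{i\}$ to $\s+i$, and $\C+i$ means that $i$ is added to every codeword. For codes on disjoint sets of neurons, $\C\times\C'=\{\s\cup\s'\mid\s\in\C,\ \s'\in\C'\}$.

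\subsection{Geodesic hyperplane codes}

\begin{defn}\label{D:geo}
Let $h,x_1,\dots,x_n$ be smooth functions on a Riemannian manifold $M$, and let $X=\{h<0\}$. We call $(\cH,X)$ a \emph{geodesic arrangement} if
\begin{enumerate}
\item $\overline X$ is compact and $\Hess h$ is positive definite on $\overline X$;
\item for each $Y$, the differentials $dx_i$, $i\in Y$, are independent on $\overline X\cap H_Y$;
\item each hypersurface $H_i$ is totally geodesic near $\overline X$;
\item each set $X\cap H_Y$, including $X$ itself, is connected or empty.
\end{enumerate}
The code of such an arrangement is a \emph{geodesic hyperplane code}.
\end{defn}

Every nonempty stable hyperplane code is of this form with $M=\R^d$. To see this, choose a point for each codeword, and shrink $X$ to a smooth strictly convex neighborhood of the convex hull of these points.

The \emph{closed orthant} of $\s$ is the set where $x_i\ge0$ for $i\in\s$ and $x_i\le0$ for $i\notin\s$. By condition (2), $\s$ is a codeword as soon as its closed orthant meets $X$.

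\begin{lem}\label{L:crit}
Suppose $X\cap H_Y\ne\varnothing$ in a geodesic arrangement. Then $h|_{H_Y}$ has exactly one critical point in the closure of $X\cap H_Y$. This point is a nondegenerate minimum and lies in $X$. For $\varepsilon>0$, the set $\{h\le-\varepsilon\}\cap H_Y$ is connected or empty.
\end{lem}

\begin{proof}
Since $H_Y$ is totally geodesic, $h|_{H_Y}$ has positive definite Hessian. Each critical point is therefore a strict local minimum, and one with $h=0$ is not a limit of points of $X\cap H_Y$. The negative gradient flow partitions the connected set $X\cap H_Y$ into the open basins of the minima, so there is only one minimum. The flow joins every point of a sublevel set to it.
\end{proof}

\subsection{Ample codes and labellings}

The \emph{$Y$-cube} through $\s$ is $Q(\s,Y)=\{\s\sd Z\mid Z\subseteq Y\}$. The \emph{chamber complex} $\cham(\C)$ of \cite{IKR} consists of those $Y$ for which $\C$ contains a $Y$-cube. The largest such $|Y|$ is the \emph{sphere link dimension} $d(\C)$. We also put $\sh(\C)=\{Y\mid \C|_Y=2^Y\}$. Every code satisfies
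\[ |\cham(\C)|\le|\C|\le|\sh(\C)|, \]
and equality in either place implies equality in both \cite{BR,BCDK}. In that case $\C$ is called \emph{ample}, and $d(\C)$ is its VC-dimension.

A \emph{shortest path} in a code is a sequence of codewords that changes one neuron at each step and changes no neuron twice. We need the following known facts.

\begin{lem}[{\cite{Law,BCDK}; see \cite[Section 3.1]{CCMW}}]\label{L:ample}
Bitflips, restrictions, projections and complements of ample codes are ample. In an ample code, any two codewords are joined by a shortest path. Any two $Y$-cubes of an ample code are joined by a sequence of $Y$-cubes of the code, with consecutive cubes differing in one neuron.
\end{lem}

\begin{lem}[{\cite[Propositions 4.1 and 4.3, Lemma 4.2]{CCMW}}]\label{L:shell}
An ordering of $\C$ is a shelling order if and only if all of its initial segments are ample. In a shelling order, if $\s\sd\{i\}$ is a codeword preceding $\s$ for every $i\in Y$, then every other member of $Q(\s,Y)$ is a codeword preceding $\s$.
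\end{lem}

The next definition is a version of the representation maps studied in \cite{CCMW}.

\begin{defn}
A \emph{labelling} of $\C$ is an injective map $r:\C\to2^{[n]}$ such that $Q(\s,r(\s))\subseteq\C$ for all $\s\in\C$. It is \emph{acyclic} if $\C$ can be ordered so that each $\s$ is the last member of $Q(\s,r(\s))$.
\end{defn}

\begin{lem}\label{L:label}
A code with a labelling is ample. A nonempty code with an acyclic labelling has a shellable polar complex.
\end{lem}

\begin{proof}
A labelling injects $\C$ into $\cham(\C)$. An acyclic labelling restricts to a labelling of each initial segment, so Lemma~\ref{L:shell} applies.
\end{proof}

Our examples are built from \emph{strips}, which are pairs of neurons $Y_k=\{a_k,b_k\}$. In a codeword $\s$, strip $k$ is \emph{empty}, \emph{straight}, \emph{twisted} or \emph{full} according as $\s\cap Y_k$ is $\varnothing$, $\{a_k\}$, $\{b_k\}$ or $Y_k$.

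\begin{ex}\label{Ex:seven}
Take three strips indexed by $\Z_3$, and one more neuron $z$. Let $B$ consist of the $27$ subsets of the six strip neurons with no twisted strip. Put $\rho_k=Y_{k-1}+b_k$ and $o_k=\{b_{k-1},b_k\}$, and let
\[ W_k=\bigl\{\rho_k,\ o_k,\ \{b_k\},\ \{b_k,a_{k+1}\},\ Y_{k+1}+b_k\bigr\}. \]
Define
\[ \C_7=B\cup\{\rho_0,\rho_1,\rho_2\}\cup\bigl((B\cup W_0\cup W_1\cup W_2)+z\bigr). \]
This code has an acyclic labelling. We first list the codewords containing $z$, and omit $z$ from the notation. Start with $B$ in order of size, where the label of $\s$ contains $a_k$ for each straight strip and $b_k$ for each full strip. Next, for all $k$, add $\{b_k\}$, $\{b_k,a_{k+1}\}$, $Y_{k+1}+b_k$ with labels $Y_k$, $Y_k+a_{k+1}$, $Y_k+b_{k+1}$. Then add $o_k$, $\rho_k$ with labels $Y_k+b_{k-1}$, $Y_k+a_{k-1}$. The codewords without $z$ come last: first $B$, with $z$ added to the labels above, and then each $\rho_k$ with label $Y_k+z$. Hence $\Gamma(\C_7)$ is shellable.
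\end{ex}

\section{Obstructions for geodesic hyperplane codes}\label{S:obs}

\subsection{Bitflip, sphere link and chamber obstructions}

We recall the obstructions of \cite[Section 3]{IKR}. A \emph{strong bitflip obstruction} consists of a bitflip $\C'$ of $\C$ and a face $\tau\in\Delta(\C')\sm\C'$, possibly empty, whose link in $\Delta(\C')$ is not collapsible. It is a \emph{weak} one if the link is not contractible. The links in question are exactly the complexes $\Delta(\mathcal D)$, where $\mathcal D$ is a bitflip of a nonempty restriction of $\C$ and $\varnothing\notin\mathcal D$. A \emph{sphere link obstruction} is a non-maximal face of $\Gamma(\C)$ whose link is neither collapsible nor the polar complex of a full code. A \emph{chamber obstruction} is a facet $Y$ of $\cham(\C)$ for which $\C$ contains two $Y$-cubes.

It was left open in \cite[Section 5]{IKR} whether shellability rules out strong bitflip obstructions. It does, and ampleness already suffices.

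\begin{bigthm}\label{T:obs}
For a nonempty code $\C$, the following are equivalent.
\begin{enumerate}
\item $\C$ is ample.
\item $\C$ has no strong bitflip obstructions.
\item $\C$ has no weak bitflip obstructions.
\item $\C$ has no sphere link obstructions.
\item $\Gamma(\C)$ is Cohen--Macaulay over some field, or equivalently over every field.
\end{enumerate}
These conditions exclude chamber obstructions, and they can be tested in polynomial time from the list of codewords.
\end{bigthm}

Connections between the homology of this complex and VC theory were studied earlier by Yang \cite{Yang}.

\begin{proof}
We first prove a claim. Let $\C$ be ample and nonempty with $\varnothing\notin\C$, and let $W$ be a set of vertices that contains all the unbarred ones. Then the subcomplex of $\Gamma(\C)$ induced on $W$ is collapsible.

We induct on $|W|$. It is enough to find a vertex whose deletion is collapsible and whose link is collapsible or void. If some $\bar i$ lies in $W$, its deletion and link have the required form, the latter for the restriction in which $i$ is off. Otherwise the subcomplex is $\Delta(\C)$. If some $\{i\}$ is not a codeword, then the deletion of $i$ comes from the projection to $[n]\sm\{i\}$, and the link comes from the restriction in which $i$ is on. Neither code contains $\varnothing$, so induction applies. If all singletons are codewords, then $\varnothing$ is isolated in the complement of $\C$. By Lemma~\ref{L:ample} it is the only non-codeword, and $\Delta(\C)$ is a simplex. This proves the claim.

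Applied to bitflips of restrictions, the claim shows that (1) implies (2) and (4). Clearly (2) implies (3), and (4) implies (5) over every field by Reisner's criterion \cite{Sta}.

For a code $\mathcal D$ on $m$ neurons put $\chi(\mathcal D)=\sum_Y(-1)^{m-|Y|}\bigl|\mathcal D|_Y\bigr|$. Up to sign this is the reduced Euler characteristic of $\Gamma(\mathcal D)$, and it equals $1$ for the full code. Consider the property
\begin{equation}\label{E:euler}
\chi(\mathcal D)=0\quad\text{for every restriction $\mathcal D$ of $\C$ that is not a full code.}
\end{equation}
It follows from (5), because a proper subcomplex of a sphere has no homology in the dimension of the sphere. It also follows from (3). Indeed, flip bits so that $\varnothing\notin\mathcal D$, and group the faces of $\Gamma(\mathcal D)$ by their barred vertices. In each nonempty group the unbarred parts form a complex that is contractible by (3), so the group contributes zero.

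Let $\mathcal D_0,\mathcal D_1$ be the two restrictions of $\mathcal D$ at one neuron. Their union is the projection that deletes this neuron, and
\[ \chi(\mathcal D_0\cup\mathcal D_1)=\chi(\mathcal D_0)+\chi(\mathcal D_1)-\chi(\mathcal D). \]
If the union is not full, none of the three codes on the right is full. So \eqref{E:euler} passes to all projections of $\C$. M\"obius inversion now gives $|\C|=\sum_Y\chi(\C|_Y)=|\sh(\C)|$, which is (1).

If an ample code has two $Y$-cubes, it has two adjacent ones by Lemma~\ref{L:ample}, so $Y$ is not a facet of $\cham(\C)$. To test (1), generate the simplicial complex $\sh(\C)$ one face at a time, and stop if it acquires more than $|\C|$ faces.
\end{proof}

\subsection{An obstruction to nonpositive curvature}

A \emph{Hadamard manifold} is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. The cycle in the next proof is modelled on the non-Euclidean oriented matroid programs of Edmonds, Fukuda and Mandel \cite[Chapter 10]{OM}.

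\begin{prop}\label{P:seven}
The code $\C_7$ is not the code of a geodesic arrangement in a Hadamard manifold. In particular, it is not a stable hyperplane code.
\end{prop}

\begin{proof}
Suppose it is, and choose $\varepsilon>0$ so that $A=\{h\le-\varepsilon\}$ meets the open orthant of every codeword. The sets $A$ and $A\cap H_i$ are compact, locally convex, and connected by Lemma~\ref{L:crit}. In a Hadamard manifold such sets are convex \cite{BW}. Hence both closed sides of each $H_i$ in $A$ are convex. Let $\delta$ be the distance to $A\cap\{x_z\le0\}$, which is a convex function.

Let $O_k$ be the part of $A$ in the closed orthant of $o_k+z$. Since $o_k\notin\C_7$, we have $\delta>0$ on $O_k$. Let $p$ minimize $\delta$ on $O_0\cup O_1\cup O_2$, say $p\in O_{k+1}$. Join $p$ by a geodesic to a point of $A$ in the open orthant of $\rho_k$. We have $x_{a_k}\le0\le x_{b_k}$ along this geodesic, and $x_{a_{k-1}}$ vanishes at some point $q$ of it.

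Thus $q$ lies in the closed orthants of two codewords that have strip $k$ twisted and differ only in $a_{k-1}$. The only such pair is $\rho_k+z$, $o_k+z$, so $q\in O_k$. Also $q\ne p$, since otherwise $o_{k+1}+z$ would belong to such a pair. As $\delta$ vanishes at the far end of the geodesic, convexity gives $\delta(q)<\delta(p)$. This is a contradiction.
\end{proof}

\section{The main results}\label{S:main}

Proposition~\ref{P:seven} shows that shellability does not characterize hyperplane codes in flat or nonpositively curved space. Our first main result is that it does characterize them when the curvature is unrestricted.

\begin{bigthm}\label{T:geo}
Let $\C\subseteq2^{[n]}$ be a nonempty code. Then $\Gamma(\C)$ is shellable if and only if $\C$ is a geodesic hyperplane code.

Moreover, given any shelling order, one can take $M=(-1,1)^n$ with a metric conformal to the Euclidean one, take the $H_i$ to be the coordinate hyperplanes, and choose $h$ so that its sublevel sets reach the orthants of the codewords in that order.
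\end{bigthm}

The second main result determines how hard these codes are to recognize. The input is the list of codewords.

\begin{bigthm}\label{T:np}
It is NP-complete to decide whether $\Gamma(\C)$ is shellable, or equivalently whether $\C$ is a geodesic hyperplane code. This remains true for codes with $d(\C)=3$ that have no bitflip, sphere link or chamber obstructions.
\end{bigthm}

In the language of \cite{CCMW}, it is NP-complete to decide whether an ample class of VC-dimension three has a corner peeling. The dimension cannot be lowered unless $\mathrm P=\mathrm{NP}$. M\'esz\'aros and R\'onyai \cite{MR} proved that every nonempty ample code with $d(\C)\le2$ has a codeword whose removal leaves an ample code. So for $d(\C)\le2$, shellability is equivalent to the conditions of Theorem~\ref{T:obs}.

\section{Discussion}\label{S:disc}

For a nonempty code $\C$, the conditions we have considered are related as follows.
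\[
\begin{array}{ccc}
\C\text{ is a stable hyperplane code}&&\\
\Downarrow&&\\
\C\text{ is a geodesic hyperplane code}&\iff&\Gamma(\C)\text{ is shellable}\\
\Downarrow&&\\
\C\text{ has none of the obstructions of \cite{IKR}}&\iff&\Gamma(\C)\text{ is Cohen--Macaulay.}
\end{array}
\]
The first vertical implication is strict by Proposition~\ref{P:seven}. The second is strict by Hall's example, and also by the code that Section~\ref{S:code} assigns to any unsatisfiable formula. The bottom row can be tested in polynomial time, while the middle row is NP-complete. Guan \cite{Guan} recently proved that every ample code with $d(\C)\le3$ has a representation map, and hence a labelling. The difficulty in Theorem~\ref{T:np} therefore lies entirely in acyclicity.

The network constructed for Theorem~\ref{T:geo} is an ordinary layer of linear threshold neurons. Only the sense in which its input set is convex has changed. It follows that any necessary condition for stable hyperplane codes that goes beyond shellability must use a property of Euclidean space that is absent from Definition~\ref{D:geo}. Proposition~\ref{P:seven} uses one such property, the convexity of the distance to a half-space.

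We have not characterized the codes that have flat realizations, and our construction has two further limitations. It uses dimension $n$. It also makes the hyperplanes totally geodesic without guaranteeing that a geodesic crosses each of them at most once. Can the dimension be bounded in terms of $d(\C)$? Which codes arise when geodesics are required to be unique, and which arise in Hadamard manifolds?

\section{Proofs of Theorem~\ref{T:geo} and Theorem~\ref{T:np}}\label{S:proofs}

\subsection{From a geodesic arrangement to a shelling}

This direction adapts the sweep of \cite{IKR}; see \cite{GS,KM} for related Euclidean arguments.

Let $\C$ be the code of a geodesic arrangement, and put $h_a=h+\sum_i a_ix_i$ for a small vector $a\in\R^n$. Suppose $X\cap H_Y\ne\varnothing$. By Lemma~\ref{L:crit} and compactness, $h_a|_{H_Y}$ has exactly one critical point $p_Y$ in $X\cap H_Y$. This point depends smoothly on the $a_j$ with $j\notin Y$ and does not depend on the others. At $p_Y$ we can write
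\[ dh_a=\sum_{i\in Y}m_{Y,i}\,dx_i, \]
where $m_{Y,i}-a_i$ does not depend on $a_i$. We may therefore choose $a$ so that all the $m_{Y,i}$ are nonzero.

For $\s\in\C$, let $p$ minimize $h_a$ on the part of $\overline X$ in the closed orthant of $\s$. Since $h=0$ on $\partial X$ and $a$ is small, $p\in X$. Put $r(\s)=Y=\{i\mid x_i(p)=0\}$. Then $p=p_Y$, and the functions $x_i$, $i\in Y$, are part of a coordinate system at $p$. By minimality, a neuron $i\in Y$ lies in $\s$ exactly when $m_{Y,i}>0$. A neuron $i\notin Y$ lies in $\s$ exactly when $x_i(p_Y)>0$. Thus $Y$ determines $\s$.

Every other member of $Q(\s,Y)$ is a codeword whose orthant contains points near $p$ with $h_a<h_a(p)$. Ordering the codewords by their minima shows that $r$ is an acyclic labelling. By Lemma~\ref{L:label}, $\Gamma(\C)$ is shellable.

\subsection{From a shelling to a geodesic arrangement}

The converse takes three steps. We first encode the shelling in a multilinear function. We then perturb it to a function that is strictly convex at its critical points on every $H_Y$. Finally, we use a conformal change of metric to obtain convexity at all other points.

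Assume $n\ge1$, and fix a shelling order $\s_1,\dots,\s_N$. Put $t(\s_k)=k$, put $t(\s)=N+1$ for $\s\notin\C$, and let $K=2^{n^2+n+2}$. For $x\in[-1,1]^n$, let $\PP_x$ be the distribution on $2^{[n]}$ in which the neurons fire independently, neuron $i$ with probability $(1+x_i)/2$. Define
\[ F(x)=\sum_{\s\subseteq[n]}\PP_x(\s)\,K^{t(\s)}. \]
This function is affine in each variable. We identify $2^{[n]}$ with the vertices of $[-1,1]^n$. If a cube $Q$ has center $q$, and $t(Q)$ is the maximum of $t$ on $Q$, then
\begin{equation}\label{E:center}
2^{-n}K^{t(Q)}\le F(q)\le K^{t(Q)}.
\end{equation}
For $Y\in\cham(\C)$, let $q_Y$ be the center of the $Y$-cube with the least value of $t(Q)$.

\begin{lem}\label{L:mixed}
Let $x\in[-1,1]^n$ satisfy $F(x)\le2K^N$ and $x_i=0$ for all $i\in Y$. Suppose that for each $i\notin Y$, either $|x_i|<1$ and $\partial_iF(x)=0$, or $|x_i|=1$ and $x_i\,\partial_iF(x)\le0$. Then $Y\in\cham(\C)$, $x=q_Y$, and $\partial_iF(x)\ne0$ for all $i\notin Y$.
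\end{lem}

\begin{proof}
Let $J=\{i\notin Y\mid |x_i|<1\}$. For $i\in J$, the vanishing of $\partial_iF$ says that the conditional expectation of $K^t$, given either state of neuron $i$, equals $F(x)$.

Choose $v\subseteq[n]$ to maximize $\PP_x(v)K^{t(v)}$, so that
\begin{equation}\label{E:upper}
F(x)\le2^n\,\PP_x(v)K^{t(v)}.
\end{equation}
Let $p_i$ be the probability that neuron $i$ has the state it has in $v$. For $i\in J$, the terms of $F$ that agree with $v$ at $i$ sum to $p_iF(x)$, so \eqref{E:upper} gives $p_i\ge2^{-n}$. For $i\notin J$ we have $p_i\in\{\frac12,1\}$. Hence
\begin{equation}\label{E:lower}
F(x)\ge2^{-n^2}K^{t(v)}.
\end{equation}
Since $F(x)\le2K^N$, it follows that $v\in\C$.

We claim that $v\sd\{i\}$ is a codeword preceding $v$ for every $i\in Y\cup J$. For $i\in Y$ this follows from the choice of $v$, because the two sets have the same probability. For $i\in J$, condition on neuron $i$ disagreeing with $v$. This gives
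\[ 2^{-n^2}K^{t(v\sd\{i\})}\le F(x)\le2^nK^{t(v)}, \]
so $t(v\sd\{i\})\le t(v)$ by the choice of $K$. The claim follows.

By Lemma~\ref{L:shell}, $v$ is the last member of the cube $Q(v,Y\cup J)$, and this cube is the support of $\PP_x$. If $J$ contained some $i$, the same conditioning would give $F(x)\le K^{t(v)-1}$, contrary to \eqref{E:lower}. So $J=\varnothing$, and $x$ is the center of a $Y$-cube $Q\subseteq\C$.

For $i\notin Y$, let $Q'$ be the $Y$-cube obtained from $Q$ by flipping neuron $i$, and let $x'$ be its center. Then $F(x')-F(x)=-2x_i\,\partial_iF(x)\ge0$. The two cubes are disjoint and $t(Q)\le N$, so $t(Q')\ne t(Q)$. By \eqref{E:center} we get $t(Q')>t(Q)$ and $\partial_iF(x)\ne0$. Thus $Q$ has no adjacent $Y$-cube in the ample code $\{\s_1,\dots,\s_{t(Q)}\}$. By Lemma~\ref{L:ample} it is the only $Y$-cube of that code, so $x=q_Y$.
\end{proof}

From now on $M=(-1,1)^n$, and the $H_i$ are the coordinate hyperplanes. Gradients and Hessians are Euclidean unless another metric is indicated.

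\begin{lem}\label{L:smooth}
There is a smooth function $f$ on $M$ with the following properties.
\begin{enumerate}
\item The set $A=\{f\le2K^N\}$ is compact.
\item We have $f\ge2^{-n}K^{t(\s)}$ on the closed orthant of each $\s$, and $f<2K^{t(\s)}$ at some point of its open orthant.
\item Each $f|_{H_Y}$ has at most one critical point in $A$. At such a point the full Hessian of $f$ is positive definite.
\end{enumerate}
\end{lem}

\begin{proof}
For small $\tau>0$ put
\[ \beta(s)=\tau\Bigl(\sqrt{s^2+\tau^4}-\log(1-s^2)\Bigr),\qquad f(x)=F(x)+\sum_i\beta(x_i). \]
The function $\beta$ is positive and tends to infinity at $\pm1$. Its derivative has the sign of $s$, and
\begin{equation}\label{E:beta}
|\beta'(s)|\le\frac{2\tau}{1-|s|},\qquad \beta''(0)\ge\frac1\tau,\qquad \beta''(s)\ge\frac{\tau}{2(1-|s|)^2}.
\end{equation}
Property (1) is immediate. The lower bound in (2) holds because $\PP_x(\s)\ge2^{-n}$ on the closed orthant of $\s$. For the upper bound, fix a point of $M$ near the vertex $\s$ and take $\tau$ small.

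For (3), let $\tau\to0$ along a sequence, and let $x^\tau\in A$ be critical points of $f|_{H_Y}$ converging to some $x\in[-1,1]^n$. For $i\notin Y$ we have $\partial_iF(x^\tau)=-\beta'(x_i^\tau)$. Hence $x$ satisfies the hypotheses of Lemma~\ref{L:mixed}. So $Y\in\cham(\C)$, $x=q_Y$, and $|\beta'(x_i^\tau)|$ tends to $|\partial_iF(q_Y)|>0$ for $i\notin Y$.

By the first bound in \eqref{E:beta}, there is therefore a constant $c$ with the following property. For all small $\tau$, the function $f|_{H_Y}$ has critical points in $A$ only if $Y\in\cham(\C)$, and they all lie in the box
\[ \{x\in M\cap H_Y : \|x-q_Y\|_\infty\le c\tau\}. \]
On this box every $\beta''(x_i)$ is at least a constant multiple of $1/\tau$, while $\Hess F$ is bounded. So $\Hess f$ is positive definite there when $\tau$ is small. The box is convex, so it contains at most one critical point of $f|_{H_Y}$.
\end{proof}

A rapidly growing conformal factor is a familiar way to make level sets convex. To keep the $H_i$ totally geodesic, we flatten the factor near each of them. Lemma~\ref{L:smooth}(3) supplies the convexity that is lost by doing so.

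\begin{proof}[Completion of the proof of Theorem~\ref{T:geo}]
Let $X=\{f<2K^N\}$. By Lemma~\ref{L:smooth}(2), the code of $(\cH,X)$ is $\C$, and the sublevel sets of $f$ reach the orthants in the given order. Each component of $X\cap H_Y$ contains a minimum of $f|_{H_Y}$, so there is at most one component. It remains to construct the metric and the function $h$.

Put $S_Y=\sum_{i\notin Y}(\partial_if)^2$. On the compact set $A\cap H_Y$, the Hessian of $f$ is positive definite wherever $S_Y=0$. So there are $\lambda,\kappa>0$ such that
\[ \Hess f+\lambda S_YI\ge3\kappa I\quad\text{on }A\cap H_Y,\text{ for every }Y. \]
For $\varepsilon>0$ let $Y(x)=\{i : |x_i|\le\varepsilon\}$. By compactness, for all small $\varepsilon$,
\[ \Hess f(x)+\lambda S_{Y(x)}(x)I\ge2\kappa I\quad\text{for every }x\in A. \]

Choose a smooth function $\psi$ with $0\le\psi'\le3$ that vanishes near $0$ and satisfies $\psi(s)=s$ for $|s|\ge\varepsilon$. Put $\Psi(x)=(\psi(x_1),\dots,\psi(x_n))$ and $u=f\circ\Psi$. Since $\|\Psi(x)-x\|_\infty\le\varepsilon$, we have, uniformly on $A$,
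\[ \langle\nabla u,\nabla f\rangle(x)=\sum_i\psi'(x_i)\,\partial_if(\Psi(x))\,\partial_if(x)\ge S_{Y(x)}(x)-O(\varepsilon). \]
The constants $\lambda$ and $\kappa$ do not depend on $\varepsilon$. We can therefore fix $\varepsilon$ so that
\begin{equation}\label{E:pos}
\Hess f+\lambda\langle\nabla u,\nabla f\rangle I\ge\kappa I\quad\text{on }A.
\end{equation}

Give $M$ the metric $g=e^{2\lambda u}\sum_i dx_i^2$. Near $H_i$ the function $u$ does not depend on $x_i$. Reflection in $H_i$ is thus an isometry of a neighborhood of $H_i$, and so $H_i$ is totally geodesic. The formula for a conformal change of metric gives
\[ \Hess_g f(\xi,\xi)=\Hess f(\xi,\xi)+\lambda\langle\nabla u,\nabla f\rangle|\xi|^2-2\lambda\,du(\xi)\,df(\xi). \]
For large $\mu$ we have $2\lambda|du(\xi)\,df(\xi)|\le\frac\kappa2|\xi|^2+\mu\,df(\xi)^2$ on $A$. Put $h=e^{\mu f}-e^{2\mu K^N}$. Then $X=\{h<0\}$, and
\[ \Hess_g h=\mu e^{\mu f}\bigl(\Hess_g f+\mu\,df\otimes df\bigr) \]
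is positive definite on $A\supseteq\overline X$ by \eqref{E:pos}. Hence $(\cH,X)$ is a geodesic arrangement.
\end{proof}

\subsection{The code of a formula}\label{S:code}

We turn to Theorem~\ref{T:np}. A proposed shelling order can be checked in polynomial time, so the problem is in NP. For hardness, let $\phi$ be a formula with $m$ clauses of three literals each, in the variables $1,\dots,\nu$.

The construction has three parts. A code $G$ contains, for each clause, a cycle of five wires like the cycle in $\C_7$. A shelling gets stuck on this cycle if it reaches the roots of all five wires too early. A code $E$ has shortest paths that can avoid the roots of any consistent set of literals, and of no other set. Finally, five copies of these codes are joined in a pentagon, which forces every shelling to cross one copy of $E$ before it enters the wires of the matching copy of $G$. The idea of placing a cyclic configuration at every corner of a frame is similar to one of Richter-Gebert \cite{RG}.

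\medskip\noindent\textbf{Strips.}
Take strips $1,\dots,5m$, and let $V$ be the set of their neurons. The middle $3m$ strips are the \emph{literal strips}, one for each occurrence of a literal. They are sorted by variable, with the positive occurrences of a variable before its negative occurrences. Each clause also owns two \emph{auxiliary strips}, one among the first $m$ and one among the last $m$.

Order the five strips of a clause increasingly, and close this order into a cycle. Write $k^-$ and $k^+$ for the predecessor and successor of $k$ in its cycle. Then $k^-<k^+$ for literal strips, and $k^->k^+$ for auxiliary strips. Put $Y_{<k}=\bigcup_{l<k}Y_l$ and $Y_{>k}=\bigcup_{l>k}Y_l$.

\medskip\noindent\textbf{The clause code.}
Let $B$ consist of the subsets of $V$ in which no strip is twisted and every strip lying between two nonempty strips is full.

For each $k$, define a shortest path $\pi_k$ from $Y_{<k}$ to $Y_{>k}$. It \emph{crosses} the strips $l\ne k$ in increasing order, emptying strip $l$ if $l<k$ and filling it if $l>k$. Each crossing takes two steps. Its intermediate state is twisted if $l=k^-$ and straight otherwise.

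The \emph{wire} of strip $k$ is $W_k=\pi_k+b_k$. Its \emph{root} $\rho_k$ is $Y_{<k}+b_k$ for a literal strip, and $Y_{>k}+b_k$ for an auxiliary strip. Starting from its root, every wire crosses $k^-$ before $k^+$. Let $o_k$ be the codeword of $W_k$ in which $k^-$ is twisted. The wires are disjoint from $B$ and from each other. Put
\[ B^*=B\cup\{\rho_1,\dots,\rho_{5m}\},\qquad G=B\cup W_1\cup\dots\cup W_{5m}. \]

\begin{lem}\label{L:wires}
The code $G$ has the following properties.
\begin{enumerate}
\item Let $p\in\pi_k$, and let $Z\subseteq Y_k$ with $Z\ne\{b_k\}$. If $p+b_k\ne o_k$, then $p\cup Z\in B$. If $p+b_k=o_k$, then $p\cup Z$ is one of the three codewords at which $W_{k^-}$ crosses strip $k$.
\item Every shortest path in $G$ from $\rho_k$ to $o_{k^+}$ passes through $o_k$.
\end{enumerate}
\end{lem}

\begin{proof}
While $\pi_k$ crosses strip $l$, the strips strictly between $k$ and $l$ are full, and those outside the interval from $k$ to $l$ are empty. This description is symmetric in $k$ and $l$. Also, $\pi_{k^-}$ crosses strip $k$ through the straight state. These two observations give (1).

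In (2), strip $k$ is twisted at both ends and hence along the whole path. The codewords of $G$ with this property are those of $W_k$, together with $o_{k^+}$. Outside strip $k^+$, the codeword $o_{k^+}$ agrees with the codewords at which $W_k$ crosses $k^+$. Therefore strip $k^-$ is empty at one end of the path and full at the other. At some point of the path it contains exactly one neuron, and this happens only at $o_k$.
\end{proof}

\medskip\noindent\textbf{The variable code.}
Let $\eta$ be the shortest path from $\varnothing$ to $V$ that fills the strips in increasing order, passing through the twisted state for literal strips and the straight state for auxiliary strips. It contains the roots of all literal strips. Let $L\subseteq B^*$ consist of $\eta$ and the sets $Y_{<k}+a_k$ for literal strips $k$.

Take new neurons $s_1,\dots,s_\nu$. Put $S_l=\{s_1,\dots,s_l\}$, $\Sigma=\{S_0,\dots,S_\nu\}$ and $U=V\cup S_\nu$. A literal strip $k$ has \emph{level} $\ell(k)=l$ if it is a positive occurrence of variable $l$, and $\ell(k)=l-1$ if it is a negative one. Its \emph{bypass} is $(Y_{<k}+a_k)\cup S_{\ell(k)}$. Let $E\subseteq L\times\Sigma$ consist of the grid $\eta\times\Sigma$ and all the bypasses.

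A shortest path in $E$ from $\varnothing$ to $U$ only adds neurons. So it cannot use the bypasses of both a positive and a negative occurrence of one variable. Conversely, let $T$ be the set of literal strips that are true under some assignment. Then $\ell$ is nondecreasing on $T$, so some shortest path $\eta_T$ in $E$ from $\varnothing$ to $U$ uses exactly the bypasses of $T$.

We need one more path from $\varnothing$ to $U$. The path $\gamma$ fills the strips in decreasing order, passing through the twisted state for auxiliary strips and the straight state for literal strips. It then adds $s_1,\dots,s_\nu$. It lies in $B^*\cup(L\times\Sigma)$, and the roots that it contains are exactly those of the auxiliary strips.

\medskip\noindent\textbf{The pentagon.}
Take five disjoint copies of these objects, marked by superscripts $j\in\Z_5$, and five new neurons $z_j$. The \emph{corners} are the sets $c_j=U^j+z_j+z_{j+1}$. Let $P^j$ be the path consisting of $\gamma^j$ followed by $U^j+z_j$ and $c_j$. Define
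\[
\C_\phi=\bigcup_{j\in\Z_5}\Bigl[(L^j\times\Sigma^j)\cup(E^j+z_j)\cup(\gamma^j+z_{j+1})\cup\bigl((B^*)^{j+2}\times P^j\bigr)\cup\bigl(G^{j+2}\times\{c_j\}\bigr)\Bigr].
\]
We may assume $\nu\le3m$. Then $\C_\phi$ has $O(m)$ neurons and $O(m^3)$ codewords, and it can be listed in polynomial time.

\subsection{Shellability and satisfiability}

Theorem~\ref{T:np} follows from Theorems~\ref{T:obs} and~\ref{T:geo} together with the next two lemmas.

\begin{lem}\label{L:yes}
The code $\C_\phi$ is ample, and $d(\C_\phi)=3$. If $\phi$ is satisfiable, then $\Gamma(\C_\phi)$ is shellable.
\end{lem}

\begin{proof}
Fix any assignment, and let $T$ be its set of true literal strips. Put $B_T=B^*\sm\{\rho_k\mid k\in T\}$. We construct a labelling of $\C_\phi$, and show that it is acyclic if the assignment satisfies $\phi$.

\smallskip\noindent\textbf{(1) Labellings of the pieces.}
To \emph{label along} a shortest path means to give its first codeword the empty label, and to label each later codeword by the neuron just changed. We use the following acyclic labellings. All their labels have size at most two, and $\varnothing$ has the empty label in each.

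For $\s\in B$, the label $r_B(\s)$ contains one neuron from each of the first and last nonempty strips of $\s$, which may coincide. This neuron is $a_k$ if the strip is straight and $b_k$ if it is full. We extend $r_B$ to $B_T$ by $r_B(\rho_k)=Y_k$. To see that it is acyclic, list $B$ by size and then list the roots.

For $r_L$, label along the path $L\cap B$, and then give each root $\rho_k\in L$ the label $Y_k$. For $r_\gamma$, label along $\gamma$.

For $r_E$, first label along $\eta_T$. Then add $\rho_k\cup S_{\ell(k)}$ with label $Y_k$, for each $k\in T$. The points of the grid $\eta\times\Sigma$ obtained so far form a monotone staircase. Fill in the grid one square at a time on either side of this staircase, labelling each new point by the two directions of the square it completes. Finally, add the bypass of each literal strip $k\notin T$ with label $Y_k$.

\smallskip\noindent\textbf{(2) A labelling of $\C_\phi$.}
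Write $P^j=(p_0,\dots,p_q)$, and let $e_t$ be the neuron in $p_t\sm p_{t-1}$. Let $r_k$ label along $W_k$, starting from the root if $k\notin T$ and from the other end if $k\in T$. For each $j$, assign the following labels, taken in the appropriate copy.
\[
\begin{array}{clll}
&\text{codeword}&\text{range}&\text{label}\\ \hline
\text{(a)}&\s&\s\in B_T^j&r_B(\s)\\
\text{(b)}&\s\cup S_l^j&\s\in L^j,\ l\ge1&r_L(\s)+s_l^j\\
\text{(c)}&\s+z_j&\s\in E^j\text{ or }\s\in\gamma^{j-1}&r_E(\s)+z_j\text{ or }r_\gamma(\s)+z_j\\
\text{(d)}&c_j&&\{z_j,z_{j+1}\}\\
\text{(e)}&\s\cup p_t&\varnothing\ne\s\in B_T^{j+2},\ t\ge1&r_B(\s)+e_t\\
\text{(f)}&\s\cup c_j&\s\in W_k^{j+2}\sm B_T^{j+2}&Y_k^{j+2}\cup r_k(\s)\\
\text{(g)}&\rho_k^{j+2}\cup p_t&k\in T,\ 0\le t<q&Y_k^{j+2}+e_{t+1}
\end{array}
\]
Every codeword appears in this table. Only $\varnothing$ and the sets $\{z_j\}$ appear more than once, and they receive the same label each time.

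The cube given by each label lies in $\C_\phi$. In row (f) this is Lemma~\ref{L:wires}(1). In row (d) the cube consists of $U^j$, $U^j+z_j$, $U^j+z_{j+1}$ and $c_j$. In the other rows it is a cube of $B^*$, $L$, $E$ or $\gamma$, multiplied by an edge except in row (a), and it lies in $\C_\phi$ by definition.

The labels are distinct within each row for fixed $j$, so it remains to compare different rows and copies.
\begin{itemize}
\item Labels contained in one copy of $V$ come from (a) or (f). Those from (f) are triples or sets $Y_k$ with $k\in T$, and $r_B$ takes no such value.
\item The other labels contained in one copy of $U$ come from (b).
\item Labels that meet two copies of $U$ come from (e) or (g). They meet $U^j$ and $U^{j+2}$, and this pair of copies determines $j\in\Z_5$.
\item Suppose a label contains exactly one of the five neurons of the pentagon, say $z_i$. In row (c), the rest of the label lies in $U^i$ or $U^{i-1}$. In rows (e) and (g), the rest is a nonempty subset of $V^{i+1}$ or $V^{i+2}$.
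\item Labels with two neurons of the pentagon come from (d).
\end{itemize}
Rows (e) and (g) are distinguished, again, because $r_B$ never takes the value $Y_k$ for $k\in T$. We therefore have a labelling. By Lemma~\ref{L:label} the code is ample, so its chamber complex is the set of labels. The largest labels have size three.

\smallskip\noindent\textbf{(3) Acyclicity.}
Suppose that every clause has a strip in $T$. We list the codewords in four stages, carrying out each step in all five copies before the next.

First list row (a), and then the part of row (b) with $\s\in B_T^j$, by increasing $l$. Continue with the part of row (c) in which $\s$ lies on $\eta_T^j$ or $\gamma^{j-1}$. These two paths have already been listed, because they avoid the roots of $T$. Then list row (d), and row (e) by increasing $t$. Within each layer use the order from step (1).

Second, list row (f). By Lemma~\ref{L:wires}(1), the cube of a codeword of $W_k$ involves only its predecessor on the wire and members of $B$, with two exceptions. The cubes of $o_k$ and of its successor also involve the three codewords at which $W_{k^-}$ crosses strip $k$. In each clause choose a strip $k\in T$. Its wire is labelled from the far end, so it crosses $k^+$ before it reaches $o_k$. List the part of $W_k$ before $o_k$. Then list the other four wires of the clause in cyclic order, starting with $W_{k^+}$. Then list the rest of $W_k$.

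Third, list row (g) by decreasing $t$. Fourth, list the rest of row (b) by increasing $l$, and the rest of row (c) in the order of $r_E$.

Each codeword is now the last member of its cube, so Lemma~\ref{L:label} gives a shelling.
\end{proof}

\begin{lem}\label{L:no}
If $\Gamma(\C_\phi)$ is shellable, then $\phi$ is satisfiable.
\end{lem}

\begin{proof}
The codewords that contain $z_i$ are those of
\begin{equation}\label{E:side}
\begin{gathered}
E^i+z_i,\qquad \gamma^{i-1}+z_i,\qquad (B^*)^{i+2}\times\{U^i+z_i\},\\
G^{i+2}\times\{c_i\},\qquad G^{i+1}\times\{c_{i-1}\}.
\end{gathered}
\end{equation}
Each of them meets $U^i$ in a member of $E^i$, and meets $U^{i-1}$ in a member of $\gamma^{i-1}$.

Fix a shelling order. By Lemmas~\ref{L:ample} and~\ref{L:shell}, its initial segments and their projections contain a shortest path between any two of their codewords. Let $c_j$ be the last of the five corners, and let $\mathcal D$ be the initial segment that ends with $c_j$.

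We claim that $c_j$ is the only codeword of $\mathcal D$ in $G^{j+2}\times\{c_j\}$. Any other would be joined to $c_{j+1}$ by a shortest path in $\mathcal D\sm\{c_j\}$. This path keeps $z_{j+1}$ and drops $z_j$ at some step. By \eqref{E:side}, a codeword that contains $z_{j+1}$ but not $z_j$ is disjoint from $V^{j+2}$, and a codeword that contains both lies in $G^{j+2}\times\{c_j\}$. So the step starts at $c_j$, which is a contradiction.

Put $i=j+2$, and identify $V^i$ with $V$. The projection of $\C_\phi$ to $V^i$ is $G$, and all codewords outside $G^i\times\{c_j\}$ project into $B^*$. By the claim, $\mathcal D|_{V^i}\subseteq B^*$. In particular, $\mathcal D|_{V^i}$ contains no $o_k$.

A shortest path in $\mathcal D$ from $c_{i+1}$ to $c_i$ keeps $z_{i+1}$, so its projection to $U^i$ traverses $\gamma^i$. Hence $\mathcal D|_{V^i}$ contains the roots of all auxiliary strips. A shortest path in $\mathcal D$ from $c_{i-1}$ to $c_i$ keeps $z_i$, so it projects to a shortest path in $E^i$ from $\varnothing$ to $U^i$. The literals whose bypasses this path uses are consistent. Choose an assignment that makes all of them true. The root of every false literal strip then lies in $\mathcal D|_{V^i}$.

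Suppose that some clause is false under this assignment. Then all five of its roots lie in $\mathcal D|_{V^i}$. As the shelling continues, the projection grows by at most one codeword at each step until it equals $G$. Let $o_{k^+}$ be the first of the five codewords $o_l$ of this clause to appear. At that moment the projection contains a shortest path from $\rho_k$ to $o_{k^+}$. By Lemma~\ref{L:wires}(2) it contains $o_k$, contrary to the choice of $o_{k^+}$. So the assignment satisfies $\phi$.
\end{proof}

\end{document}
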